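\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eb}{\mathbf e}
\newcommand{\ee}{\mathrm e}
\newcommand{\sL}{\mathsf s}
\newcommand{\ps}[1]{[\![#1]\!]}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\col}{col}
\allowdisplaybreaks

\title{Root-Exponentially Accurate Output Regulation by Postprocessing Internal Models for a Class of Multivariable Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

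\begin{document}
\maketitle

\begin{abstract}
We study semiglobal output regulation by partial state feedback for the multivariable minimum-phase systems of Bin and Marconi, which may have spare inputs and nonvanishing measurements. Their regulator bounds the asymptotic error by a multiple of a model mismatch that itself depends on the gains. We give a postprocessing regulator that retains a bound of this kind and also satisfies bounds in which no mismatch appears. The latter do not need their controllability assumption on the error channel. For real-analytic data, a linear regulator of gain $\ell$ and order $O(\sqrt\ell)$, using no model of the exosystem, makes the error $O(\exp(-\kappa\sqrt\ell))$. An unstructured perturbation of size $\mu$ that preserves the standing assumptions adds $O(\mu/\ell)$. Accuracy $\varepsilon$ thus requires only a gain $O(\log^2(1/\varepsilon))$. In the worst case over an analytic family, and for errors measured uniformly in the initial conditions, no Lipschitz regulator of any dimension with the same order of robustness has a smaller order of gain. Matching algebraic rates hold under finite smoothness.
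\end{abstract}

\section{Introduction}
A regulator must keep an error small in spite of references and disturbances produced by an exosystem. For linear systems, the error can be removed robustly by embedding a copy of the exosystem in the loop \cite{FW,Dav}. For nonlinear minimum-phase systems, exact regulators exist under an immersion condition \cite{BI04} or, if merely continuous feedback is accepted, without it \cite{MPI}. These regulators are built from the plant's model, and smooth finite-dimensional regulators cannot in general remain exact under unstructured perturbations \cite{BAM}. One then has to ask how much gain a given accuracy costs.

Bin and Marconi \cite{BM} proposed a \emph{postprocessing} design, in which the errors drive the internal model and a stabilizer closes the loop. It covers partial normal forms with more inputs than errors and with measurements that need not vanish. Their main result \cite[Theorem~2]{BM} states that, for each $\varepsilon>0$, the gains can be chosen so that
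\begin{equation}\label{e:BM}
\limsup_{t\to\infty}|e(t)|\le\varepsilon\bar\delta
\end{equation}
uniformly in the initial conditions. Here $\bar\delta$ measures how far an ideal steady-state signal is from solving the equation of the internal model. That signal depends on the gains, which in turn depend on the internal model. This circularity is called the \emph{chicken-egg dilemma} in \cite{BM}. Because of it, \eqref{e:BM} yields a small error only after $\bar\delta$ has been estimated along the tuning. The theorem also needs a second controllability assumption, on the error channel alone, and it does not relate the accuracy to the size of the gains.

Other approaches reduce the error in different ways. High-gain internal models of fixed order give bounds that decay as a power of the gain \cite{IMP}. Identification-based designs bound the error by the prediction error of the identified model \cite{BBM}. For a periodic exosystem of known period and a constant high-frequency gain, Astolfi, Praly and Marconi \cite{APM} keep the stabilizer fixed and reduce the $L_2$ error by adding oscillators. Chains of integrators appear as polynomial signal models in disturbance observers \cite{JPBS} and in recent work on linear plants; see \cite{CM} and its references. We know of no earlier result that gives, for a general nonlinear exosystem and with no model of it, a gain polylogarithmic in the accuracy, or that identifies the optimal order of the gain.

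In this paper we do both for the class of \cite{BM}. The regulator contains a cascade of $n$ integrators per error, with gains distributed so that one stabilizer, of gain $\ell$, works for every $n$. The internal model of \cite{BM} can be placed after the cascade, or omitted. Under the minimum-phase assumption and the first controllability assumption of \cite{BM}, Theorem~\ref{thm:main} bounds the asymptotic error by
\[
O(\ell^{-m-1})\ \text{ for $C^{m-1,1}$ data and fixed $n\ge m$},\qquad
O(\ee^{-\kappa\sqrt\ell})\ \text{ for analytic data and $n=\lceil\sqrt\ell\rceil$}.
\]
It also gives an estimate of the form \eqref{e:BM}, so that regulation is exact when the internal model is exact. Theorem~\ref{thm:lower} shows that both rates are optimal in the worst case among Lipschitz regulators, including nonlinear and time-varying ones. For the analytic rate, the comparison is with regulators whose sensitivity to unstructured perturbations has the same order as ours. Without that requirement we prove only that the gain must grow at least like $\log(1/\varepsilon)$. As in \cite{BM}, the design is of high-gain type and feeds back combinations of output derivatives.

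Some of the ideas come from other fields. Exponential accuracy is obtained in sigma-delta quantization from filters of growing order and uniformly bounded absolute sum \cite{Gun}. Optimal truncation of a formal expansion is the mechanism of Neishtadt's averaging theorem \cite{Nei}, and our comparison argument uses a weighted norm of Lyapunov--Perron type. The lower bound exploits the growth of polynomials near the end of an interval, in the spirit of \cite{PTK}.

\textit{Notation.} We write $|\cdot|$ for Euclidean and induced norms, $|X|:=\sup_{x\in X}|x|$ for a set, and $|f|_{[0,t]}$, $|f|_\infty$ for the suprema of $|f|$ on $[0,t]$ and on $\R$. A map is $C^{m-1,1}$ if its derivatives of order $m-1$ exist and are locally Lipschitz. For a power series $\Gamma(y)=\sum_I\Gamma_Iy^I$ in one or more variables, $\ps{\Gamma}_\varrho:=\sum_I|\Gamma_I|\varrho^{|I|}$. Stable proper transfer functions, in the variable $\sL$, act on signals by convolution. If such a function $S$ has feedthrough $s_0$ and its strictly proper part has impulse response $k$, then
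\[
\|S\|_\lambda:=|s_0|+\int_0^\infty\ee^{\lambda t}|k(t)|\,dt .
\]
The $\Omega$-limit set of a set $\Xi$ of initial conditions consists of all limits of sequences $x_i(t_i)$ with $x_i(0)\in\Xi$ and $t_i\to\infty$. We use the following standard fact \cite{BI03}.

\begin{theorem}\label{thm:limit}
If the solutions of a locally Lipschitz autonomous system from a nonempty set $\Xi$ are uniformly bounded for $t\ge0$, then the $\Omega$-limit set of $\Xi$ is nonempty, compact and uniformly attractive from $\Xi$. Through each of its points passes a solution that stays in it for all $t\in\R$.
\end{theorem}

\section{The Framework}
The plant and the exosystem are
\begin{equation}\label{s:plant}
\dot w=s(w),\qquad \dot x=f(w,x)+b(w,x)u,\qquad y=\col(e,y_a)=h(w,x),
\end{equation}
where $x\in\R^{n_x}$, $u\in\R^{n_u}$, $y\in\R^{n_y}$ and $n_u\ge n_y$. The error $e\in\R^{n_e}$ is to be made small, whereas nothing is required of $y_a$. The maps $s,f,b$ are locally Lipschitz, and $w$ starts in a compact forward invariant set $W$.

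We assume the partial normal form of \cite{BM}. The output is split into groups $y^1,\dots,y^r$, the first $r_e$ of which form $e$. To each group correspond an integer $N_i\ge1$ and smooth functions $\xi^i_1,\dots,\xi^i_{N_i-1},\zeta^i$ of $(w,x)$, each of the size of $y^i$. We have $y^i=\xi^i_1$, or $y^i=\zeta^i$ if $N_i=1$. Stacked together, these functions satisfy
\begin{equation}\label{s:nf}
\dot\xi=F\xi+H\zeta,\qquad \dot\zeta=q(w,x)+B(w,x)u,
\end{equation}
with $q$ and $B$ locally Lipschitz. The matrices $F,H$ are block lower triangular, and their $i$th diagonal blocks describe the chain of integrators from $\zeta^i$ to $\xi^i_1$. Superscripts $e$ and $a$ select the first $r_e$ groups and the remaining ones. We will estimate the vector
\[
\eb:=\col(\xi^e,\zeta^e),
\]
which contains $e$.

\begin{assumption}\label{a:mp}
There are $\beta$ of class $KL$ and $\rho_0,\rho_1$ of class $K$ such that every solution of \eqref{s:plant} with $w(0)\in W$ and continuous input satisfies, as long as it exists,
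\[
|x(t)|\le\beta(|x(0)|,t)+\rho_0(|w|_{[0,t]})+\rho_1(|(\xi,\zeta)|_{[0,t]}).
\]
\end{assumption}

\begin{assumption}\label{a:P}
There are a matrix $\cL\in\R^{n_u\times n_y}$, constants $p_\pm>0$ and a symmetric $C^1$ matrix function $\cP(w,x)$ such that, with $D:=B\cL$, the following hold on $W\times\R^{n_x}$:
\[
p_-I\le\cP\le p_+I,\qquad \frac{\partial\cP}{\partial x}\,bu=0\ \text{ for all }u,\qquad D^\top\cP+\cP D\ge I .
\]
\end{assumption}

\begin{remark}
These are Assumptions 1 and 2 of \cite{BM}, except that $\rho_1$ need not be locally Lipschitz. Assumption 4 of \cite{BM} imposes a further Lyapunov inequality on the block $D^{e,e}$ over the attractor, and so makes $-D^{e,e}$ Hurwitz there. We do not assume it.
\end{remark}

\section{A Postprocessing Regulator}
\subsection{The Regulator Structure}
Fix a block-diagonal $K$ such that $F+HK$ is Hurwitz. This amounts to stabilizing each chain separately. Set
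\[
\sigma:=\zeta-K\xi,\qquad E:=\col(I_{n_e},0)\in\R^{n_y\times n_e}.
\]
The regulator has states $\psi_1,\dots,\psi_n\in\R^{n_e}$, with $n\ge2$, and $\eta=\col(\eta_1,\dots,\eta_d)\in\R^{dn_e}$, with $d\ge0$:
\begin{equation}\label{s:reg}
\begin{aligned}
\dot\psi_j&=g_j\Big(\sigma^e+\sum_{i<j}\psi_i\Big),& v&=-\ell\Big(\sigma+E\sum_{j=1}^n\psi_j\Big),\\
\dot\eta&=\Phi(\eta)+Gv^e,& u&=\cL U,\qquad U:=v+E\eta_1 .
\end{aligned}
\end{equation}
The internal model unit $(\psi,\eta)$ is driven by $\sigma^e$ alone. For parameters $\ell,\theta>0$, the gains of the cascade are
\begin{equation}\label{d:g}
g:=\theta\ell,\qquad g_1=g_2:=g,\qquad g_3=\dots=g_n:=g/n .
\end{equation}
Their sum is at most $3g$ for every $n$.

The subsystem $\eta$ is the regression-type model of \cite{BI04,BM}: $\Phi(\eta):=\col(\eta_2,\dots,\eta_d,\phi(\eta))$, with $\phi$ globally Lipschitz and $\phi(0)=0$. We fix $G$ so that $\Psi(\eta):=\Phi(\eta)-G\eta_1$ satisfies
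\begin{equation}\label{e:contr}
(\eta-\eta')^\top Q\big(\Psi(\eta)-\Psi(\eta')\big)\le-(\eta-\eta')^\top Q(\eta-\eta')\qquad\text{for all }\eta,\eta'
\end{equation}
for some $Q>0$. The usual high-gain observer gain, computed from the Lipschitz constant of $\phi$, has this property \cite{KP}. If $d=0$, then $\eta$ is absent, $U=v$, and the regulator is linear.

Let $|\psi|_1:=\sum_j|\psi_j|$. When the state is measured by $|\psi|_1+|\eta|$, the vector field and the output map of \eqref{s:reg} have Lipschitz constant $O(\ell)$ as $\ell\to\infty$, uniformly in $n$. In this sense $\ell$ is the gain of the whole regulator.

Put $z:=(w,x,\eta)$ and $a:=q-K(F\xi+H\zeta)$. Then $\dot\sigma=a+DU$, and
\begin{equation}\label{s:z}
\dot z=f_0(z)+f_1(z)v,\qquad \dot\sigma=\bar a(z)+D(z)v,
\end{equation}
where $f_0:=\col(s,f+b\cL E\eta_1,\Phi)$, $f_1:=\col(0,b\cL,GE^\top)$ and $\bar a:=a+DE\eta_1$. We call $\cG:=(f_0,f_1,\bar a,D)$ the \emph{data}, and take as its norm the largest of the four norms. The data do not depend on $\ell,\theta,n$. They are $C^{m-1,1}$, or analytic, whenever $s,f,b,q,B,\xi,\zeta,\phi$ are.

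By triangularity,
\begin{equation}\label{s:xie}
\dot\xi^e=F_e\xi^e+H_e\sigma^e,
\end{equation}
where $F_e$ and $H_e$ are the $(e,e)$ blocks of $F+HK$ and $H$. The matrix $F_e$ is Hurwitz.

\begin{remark}\label{r:form}
If $d=0$ and all $N_i\ge2$, then \eqref{s:reg} is equivalent to a regulator of exactly the form proposed in \cite{BM}, with $\phi=0$. To see this, write the cascade as $\dot\psi=A_\psi\psi+B_\psi\sigma^e$ with output $\sum_j\psi_j$. Its transfer function $\prod_j(1+g_j/\sL)-1$ has a pole of order $n$ at zero. Hence, in observability coordinates, $A_\psi$ is the block shift and the output is the first block. With $e=C_e\xi^e$, the matrix $\left(\begin{smallmatrix}F_e&H_e\\C_e&0\end{smallmatrix}\right)$ is invertible, as one checks chain by chain. Since $A_\psi$ is nilpotent, the equations $\Lambda F_e+G'C_e=A_\psi\Lambda$ and $\Lambda H_e=B_\psi$ then have a solution $(\Lambda,G')$. The state $\psi':=\psi-\Lambda\xi^e$ obeys $\dot\psi'=A_\psi\psi'+G'e$, and $u$ is linear in $(\xi,\zeta,\psi_1')$. The $O(\ell)$ bound on the gain refers to the realization \eqref{s:reg}.
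\end{remark}

\subsection{Existence of a Steady State}
From now on $K,d,\phi,G$ are fixed. For a compact $X\subset\R^{n_x}$ and $R>0$, the set of initial conditions is
\[
\Xi:=W\times X\times\{(\psi,\eta):|\psi|_1+|\eta|\le R\}.
\]

\begin{proposition}\label{p:bound}
Let Assumptions \ref{a:mp} and \ref{a:P} hold. There are $\theta^\star>0$ and, for each $X$ and $R$, a compact set $Z$ and a constant $c_0$ with the following property. For each $\theta\in(0,\theta^\star]$ there is $\ell^\star$ such that, for all $\ell\ge\ell^\star$ and all $n\ge2$, the closed-loop solutions from $\Xi$ are uniformly bounded, and on the $\Omega$-limit set $\cA$ of $\Xi$
\[
z\in Z,\qquad |v|+|u|+|\dot z|\le c_0,\qquad |\eb|\le c_0/\ell .
\]
\end{proposition}

The bound $c_0/\ell$ is the familiar one for high-gain feedback. What matters here is that $\theta^\star,\ell^\star,Z,c_0$ do not depend on $n$. We write
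\[
\bar e:=\max_{\cA}|\eb| .
\]
By uniform attractivity, $\limsup_{t\to\infty}\sup_{\Xi}|e(t)|\le\bar e$.

\subsection{Tuning the Internal Model}
The error can be small because $\phi$ is a good model, or because the data are regular. We quantify each possibility.

Let $d\ge1$. For a signal $\nu:\R\to\R^{n_e}$ of class $C^d$ with $\nu,\dots,\nu^{(d-1)}$ bounded, put
\[
\delta[\nu]:=\big|\nu^{(d)}-\phi(\nu,\dots,\nu^{(d-1)})\big|_\infty ,
\]
and put $\delta[\nu]:=\infty$ for any other signal. Define
\begin{equation}\label{d:delta}
\hat\delta:=\sup\delta[U^e],\qquad \bar\delta:=\sup\delta[\nu^\star],\qquad \nu^\star:=-(D^{e,e})^{-1}(q^e+D^{e,a}U^a),
\end{equation}
with the suprema taken over the solutions in $\cA$. The quantity $\bar\delta$ is defined when $D^{e,e}$ is invertible on $\cA$. It is the worst-case mismatch of \cite{BM}, evaluated on the present closed loop, where $\eta_1$ enters $U$ with unit gain. The quantity $\hat\delta$ needs no invertibility.

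For $A\ge1$, $\varrho\in(0,1]$ and $\mu\ge0$, we say that the data are \emph{$(A,\varrho,\mu)$-analytic} if for each $\bar z\in Z$ there is a real power series $\Gamma$ such that
\begin{equation}\label{d:an}
\ps{\Gamma}_\varrho\le A,\qquad |\cG(\bar z+y)-\Gamma(y)|\le\mu\quad\text{whenever }|y|\le\varrho,\ \bar z+y\in Z .
\end{equation}
By compactness, data that are analytic near $Z$ satisfy \eqref{d:an} with $\mu=0$ for some $A,\varrho$. Data at uniform distance $\mu$ from these on $Z$ satisfy it with the same $A,\varrho$. The perturbation may affect the exosystem and the input matrix, and its derivatives need not be small.

\subsection{Asymptotic Performances}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{a:mp} and \ref{a:P} hold, and fix $X$, $R$ and $\theta\in(0,\theta^\star]$. For all $\ell\ge\ell^\star$ and $n\ge2$, the regulator \eqref{s:reg}, \eqref{d:g} satisfies the following bounds, with positive constants $c,c_m,\kappa$ independent of $\ell$, $n$ and $\mu$.
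\begin{enumerate}
\item[a.] If the data are $(A,\varrho,\mu)$-analytic, then
\begin{equation}\label{e:main}
\bar e\le\frac c\ell\Big(\mu+\exp\big(-\kappa\min\{n,\ell/n\}\big)\Big).
\end{equation}
\item[b.] If the data are $C^{m-1,1}$ near $Z$ and $n\ge m\ge1$, then $\bar e\le c_m\,n^m/\ell^{m+1}$.
\item[c.] If $d\ge1$, then $\bar e\le(c/\ell)\min\{1,\hat\delta\}$.
\item[d.] Let $d\ge1$, and let $-D^{e,e}$ be Hurwitz at each point of a compact set $\cO$. After decreasing $\theta^\star$ and increasing $\ell^\star$, independently of $n$, we have $\bar e\le(c/\ell)\min\{1,\bar\delta\}$ whenever $(w,x)\in\cO$ on $\cA$.
\end{enumerate}
\end{theorem}

Item d is an estimate of the form \eqref{e:BM} with $\varepsilon=c/\ell$. Item c replaces it when $D^{e,e}$ is unrestricted. In both cases, a zero mismatch gives asymptotic regulation. Items a and b involve no mismatch, so the chicken-egg dilemma does not affect them. Item b with $m=1$ needs nothing beyond the standing assumptions, and gives $\bar e=O(\ell^{-2})$ for $n=2$.

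\begin{corollary}\label{c:log}
Let Assumptions \ref{a:mp} and \ref{a:P} hold, let $s,f,b,q,B,\xi,\zeta$ be analytic, and fix $X$ and $R$. For every $\varepsilon\in(0,1/2)$, a linear regulator \eqref{s:reg} with
\[
d=0,\qquad \ell=O\big(\log^2(1/\varepsilon)\big),\qquad n=O\big(\log(1/\varepsilon)\big)
\]
achieves $\bar e\le\varepsilon$. Its steady-state input is bounded independently of $\varepsilon$.
\end{corollary}
\begin{proof}
For $\ell\ge\max\{4,\ell^\star\}$ and $n=\lceil\sqrt\ell\rceil$ we have $\min\{n,\ell/n\}\ge\sqrt\ell/2$. Apply \eqref{e:main} with $\mu=0$, and Proposition~\ref{p:bound} for the input.
\end{proof}

The choice $n=\lceil\sqrt\ell\rceil$ requires no knowledge of $A$ or $\varrho$. The exosystem may be chaotic, and the zero dynamics need not have a single-valued steady-state map.

\section{Example}
The following system is patterned on the example of \cite{BM}, but violates Assumption 4 of that paper for every $\cL$. Take an oscillator of uncertain frequency,
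\[
\dot w_1=w_3w_2,\quad \dot w_2=-w_3w_1,\quad \dot w_3=0,\qquad W:=\{w_1^2+w_2^2\le1,\ 1\le w_3\le2\},
\]
and, with arbitrary analytic functions $\pi_2,\pi_3$,
\[
\begin{aligned}
\dot x_1&=x_1+x_3+w_2,\\
\dot x_2&=\pi_2(w,x)+(1-w_1^2)u_1+w_1u_2,\\
\dot x_3&=\pi_3(w,x)-w_1u_1+u_2,
\end{aligned}
\qquad e:=x_2,\quad y_a:=x_3+2x_1 .
\]
With $\zeta:=\col(e,y_a)$ we have $\dot x_1=-x_1+y_a+w_2$, so Assumption~\ref{a:mp} holds. The input matrix is
\[
B=\begin{pmatrix}1-w_1^2&w_1\\-w_1&1\end{pmatrix}.
\]
Since $\det B=1$, we have $B+B^{-1}=(2-w_1^2)I$. The matrix $\cP:=I+B^{-\top}B^{-1}$ depends on $w$ only and satisfies $B^\top\cP+\cP B=2(2-w_1^2)I\ge I$ on $W$. Thus Assumption~\ref{a:P} holds with $\cL=I$.

For any $\cL$, the entry $D^{e,e}=(1-w_1^2)\cL_{11}+w_1\cL_{21}$ takes opposite values at $w_1=\pm1$, and so vanishes somewhere on $W$. Since $W$ is invariant in both time directions, the closed-loop attractor projects onto all of $W$. Hence \cite[Theorem~2]{BM} does not apply to this pair $(e,y_a)$. Corollary~\ref{c:log} does apply, with a single cascade of $O(\log(1/\varepsilon))$ scalar integrators.

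\section{Proofs}
\subsection{Proof of Proposition \ref{p:bound}}
Let $\lambda:=g/(2n)$ and, for $0\le j\le n$, define
\[
\sigma_j:=\sigma^e+\sum_{i\le j}\psi_i,\qquad S_j:=\prod_{i\le j}\frac{\sL}{\sL+g_i},\qquad T_j:=\sL(1-S_j).
\]
Write $S:=S_n$ and $T:=T_n$, and note that $v^e=-\ell\sigma_n$. The next lemma, proved in the Appendix, is the source of the uniformity in $n$.

\begin{lemma}\label{l:filter}
We have $\|S_j\|_\lambda\le10$ and $\|T_j\|_\lambda\le30g$ for all $j$. If $V$ is a polynomial of degree less than $n$, regarded as a signal on $\R$, then $SV=0$ and $TV=\dot V$. Along any solution on $t\ge0$, with $\sigma_n$ extended by zero to $t<0$,
\begin{equation}\label{e:filt}
|\sigma^e-S\sigma_n|\le10\,\ee^{-\lambda t}|\psi(0)|_1,\qquad
\Big|\sum_j\dot\psi_j-T\sigma_n\Big|\le31g\,\ee^{-\lambda t}|\psi(0)|_1 .
\end{equation}
\end{lemma}

Put $c_P:=\sqrt{p_+/p_-}$ and $\alpha:=1/(8p_+)$. By Assumption~\ref{a:P}, $\dot\cP$ is a continuous function of $(w,x)$ that does not involve $u$. While $|\dot\cP|\le\ell/2$, solutions of $\dot p=-\ell Dp$ satisfy $\frac d{dt}p^\top\cP p\le-4\alpha\ell\,p^\top\cP p$. The transition matrix $\Theta$ of this equation therefore obeys
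\begin{equation}\label{e:fast}
|\Theta(t,t')|\le c_P\,\ee^{-2\alpha\ell(t-t')},\qquad t\ge t' .
\end{equation}

Next, $\dot\eta=\Psi(\eta)+GU^e$. By \eqref{e:contr} there is $c_\eta\ge1$, depending only on $\phi$ and $G$, such that
\begin{equation}\label{e:eta}
|\eta|_{[0,t]}+|\dot\eta|_{[0,t]}+|v|_{[0,t]}\le c_\eta\big(|\eta(0)|+|U|_{[0,t]}\big).
\end{equation}
Set
\[
\theta^\star:=\min\{1,\ \alpha/(60c_Pc_\eta)\},
\]
and let $\theta\le\theta^\star$ and $\ell\ge1/\theta$.

Differentiating $U$ and using \eqref{e:filt} gives
\begin{equation}\label{e:U}
\dot U=-\ell DU-\ell a+E\big(Tv^e+\dot\eta_1-\ell\iota\big),\qquad |\iota|\le31g\,\ee^{-\lambda t}|\psi(0)|_1 .
\end{equation}
On any interval $[0,t]$ on which \eqref{e:fast} holds, Lemma~\ref{l:filter} and \eqref{e:eta} yield
\[
|U|_{[0,t]}\le c_P|U(0)|+\frac{c_P}{2\alpha}\Big(|a|_{[0,t]}+30\theta c_\eta\big(|\eta(0)|+|U|_{[0,t]}\big)+31\theta\ell R\Big).
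\]
The coefficient of $|U|_{[0,t]}$ on the right is at most $1/4$, and $|U(0)|\le\ell(|\sigma(0)|+R)+R$. Hence
\[
|U|_{[0,t]}+|v|_{[0,t]}\le c'\big(\ell+|a|_{[0,t]}\big).
\]
Now $|\sigma^a|=|v^a|/\ell$, and $|\sigma^e|_{[0,t]}\le10|v|_{[0,t]}/\ell+10R$ by \eqref{e:filt}. Since $\dot\xi=(F+HK)\xi+H\sigma$, it follows that
\begin{equation}\label{e:xz}
|(\xi,\zeta)|_{[0,t]}\le c''\big(1+|a|_{[0,t]}/\ell\big).
\end{equation}
The constants $c',c''$ depend on $X$ and $R$, but not on $\theta,\ell,n$ or on the region visited by $x$.

Define
\[
\bar x:=|X|+\beta(|X|,0)+\rho_0(|W|)+\rho_1(2c''),\qquad Z_0:=W\times\{|x|\le\bar x+1\},
\]
and $\ell^\star:=\max\{1/\theta,\ \max_{Z_0}|a|,\ 2\max_{Z_0}|\dot\cP|\}$. Let $\ell\ge\ell^\star$. As long as $(w,x)\in Z_0$, inequality \eqref{e:xz} and Assumption~\ref{a:mp} give $|x|\le\bar x$. Thus $(w,x)$ never leaves $Z_0$, and $U,v,\eta$ are uniformly bounded. So is $\psi$, because $\dot\psi_j=g_j(\sigma_n-\sum_{i\ge j}\psi_i)$ is a Hurwitz triangular system driven by $\sigma_n=-v^e/\ell$. Theorem~\ref{thm:limit} now provides $\cA$.

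A solution in $\cA$ is bounded on $\R$, so we may move the initial time to $-\infty$. The terms due to initial conditions then vanish, and
\begin{equation}\label{e:ss}
\sigma^e=S\sigma_n=-\ell^{-1}Sv^e,\qquad \sum_j\dot\psi_j=T\sigma_n,\qquad \dot v=-\ell(\bar a+Dv)+ETv^e .
\end{equation}
Likewise, \eqref{e:eta} holds with norms over $\R$ and without $\eta(0)$, and \eqref{e:U} gives $|U|_\infty\le(c_P/\alpha)\max_{Z_0}|a|$. This bounds $\eta,v,u,\dot z$ on $\cA$ independently of $\theta,\ell,n$. We take for $Z$ the product of $Z_0$ and a closed ball containing the values of $\eta$. Finally, \eqref{s:xie} and \eqref{e:ss} give, for some $c_e$ independent of the gains,
\begin{equation}\label{e:esig}
|\eb|_\infty\le c_e|\sigma^e|_\infty\le10c_e|\sigma_n|_\infty=10c_e|v^e|_\infty/\ell .
\end{equation}
This completes the proof.\done

\subsection{Proof of Theorem \ref{thm:main}}
Items a and b follow from one estimate. The idea is to compare $v$, over the recent past, with a polynomial that nearly solves the steady-state equations, and to use the fact that $S$ annihilates this polynomial.

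\begin{lemma}\label{l:key}
Given $A\ge1$ and $\varrho\in(0,1]$, there are $\rho,\lambda_0,c>0$, independent of $\ell,n,k,\mu$, with the following property. Let $\lambda\ge\lambda_0$, and let the integer $k$ satisfy $1\le k\le\min\{n,\lambda\rho\}$. Suppose that for each $\bar z\in Z$ there is a real power series $\Gamma$ with $\Gamma(0)=\cG(\bar z)$, $\ps{\Gamma}_\varrho\le A$ and
\begin{equation}\label{e:hyp}
|\cG(\bar z+y)-\Gamma(y)|\le\mu+A|y|^k\quad\text{whenever }|y|\le\varrho,\ \bar z+y\in Z .
\end{equation}
Then
\[
\bar e\le\frac c\ell\bigg(\mu+\Big(\frac{k}{\ee\lambda\rho}\Big)^k\bigg).
\]
\end{lemma}

\begin{proof}
The letter $c$ denotes constants independent of $\ell,n,k,\mu$. Assumption~\ref{a:P} gives $|p|^2\le2p^\top\cP Dp\le2p_+|p||Dp|$ for all $p$, so that $|D^{-1}|\le b_0:=2p_+$. Set
\begin{equation}\label{d:const}
\bar V:=2b_0A,\qquad \varrho_1:=\min\Big\{\frac\varrho2,\frac{\varrho}{4b_0A}\Big\},\qquad \rho:=\min\Big\{\frac{\varrho_1}{A(1+\bar V)},\frac{\varrho}{2c_0}\Big\}.
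\end{equation}
Since $\theta\le\alpha\le1/b_0$, we have $k/(\ell\rho)\le\lambda/\ell\le\theta/4\le1/(4b_0)$.

Take any solution in $\cA$. Let $\bar z:=z(0)$, let $\Gamma=(f_0^\circ,f_1^\circ,a^\circ,D^\circ)$ be the corresponding series, and put
\[
\Pi:=I-EE^\top,\qquad \omega(t):=(|t|/\rho)^k .
\]
Lemma~\ref{l:poly} in the Appendix provides polynomials $Y$ and $V$ in $t$ such that $Y(0)=0$, $\deg Y\le k$, $\deg V<k$,
\begin{equation}\label{e:norms}
\ps{Y}_\rho\le\varrho_1,\qquad \ps{V}_\rho\le\bar V,\qquad \ps{\dot Y}_\rho\le A(1+\bar V),\qquad \ell^{-1}\ps{\dot V}_\rho\le\bar V/(4b_0),
\end{equation}
and, for $|t|\le\rho$,
\begin{equation}\label{e:res}
\max\Big\{\big|f_0^\circ(Y)+f_1^\circ(Y)V-\dot Y\big|,\ \big|a^\circ(Y)+D^\circ(Y)V+\ell^{-1}\Pi\dot V\big|\Big\}\le A(1+\bar V)\,\omega .
\end{equation}

Let $\tilde z:=z-\bar z-Y$ and $\tilde v:=v-V$. As $\deg V<n$, we have $ETV^e=EE^\top\dot V$. Equations \eqref{s:z} and \eqref{e:ss} therefore become
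\begin{equation}\label{e:err}
\dot{\tilde z}=f_1(z)\tilde v+r_1,\qquad \dot{\tilde v}=-\ell D(z)\tilde v+ET\tilde v^e-\ell r_2,\qquad \tilde z(0)=0,
\end{equation}
where
\[
r_1:=f_0(z)+f_1(z)V-\dot Y,\qquad r_2:=\bar a(z)+D(z)V+\ell^{-1}\Pi\dot V .
\]
We claim that
\begin{equation}\label{e:r}
|r_1|+|r_2|\le c\,(|\tilde z|+\mu+\omega)\qquad\text{for all }t\le0 .
\end{equation}

Suppose first that $|t|\le\rho$. Then $|z-\bar z|\le c_0|t|\le\varrho|t|/(2\rho)$ and $|Y|\le\varrho/2$. The series $\Gamma$ is Lipschitz with constant $A/\varrho$ on the ball of radius $\varrho/2$, because $j2^{1-j}\le1$ for integers $j\ge1$. By \eqref{e:hyp},
\[
|\cG(z)-\Gamma(Y)|\le\mu+A\omega+(A/\varrho)|\tilde z| .
\]
Together with \eqref{e:res} and $|V|\le\bar V$, this gives \eqref{e:r}.

Suppose next that $|t|\ge\rho$. Then $\omega\ge1$, and every polynomial $p$ of degree at most $k$ satisfies $|p(t)|\le\ps{p}_\rho\,\omega(t)$. Since $|\cG|\le A$ on $Z$, \eqref{e:norms} gives $|r_1|+|r_2|\le c\,\omega$. The claim is proved.

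For signals of at most polynomial growth define $|p|_\lambda:=\sup_{t\le0}\ee^{\lambda t}|p(t)|$. Convolution satisfies $|Tp|_\lambda\le\|T\|_\lambda|p|_\lambda$, and similarly for $S$. Integrate the second equation of \eqref{e:err} from $-\infty$. By \eqref{e:fast} and $\lambda\le\alpha\ell$,
\[
|\tilde v|_\lambda\le\frac{c_P}{\alpha\ell}\big(30\theta\ell|\tilde v|_\lambda+\ell|r_2|_\lambda\big).
\]
Since $30\theta c_P/\alpha\le1/2$, it follows from \eqref{e:r} that
\[
|\tilde v|_\lambda\le c\,(|\tilde z|_\lambda+\mu+|\omega|_\lambda).
\]
Now integrate the first equation of \eqref{e:err} backward from $t=0$:
\[
|\tilde z|_\lambda\le\lambda^{-1}\big(A|\tilde v|_\lambda+|r_1|_\lambda\big)\le\frac{c_1}\lambda\,(|\tilde z|_\lambda+\mu+|\omega|_\lambda),
\]
with $c_1$ independent of $\ell,n,k,\mu$. Taking $\lambda_0:=2c_1$, we obtain $|\tilde v|_\lambda\le c(\mu+|\omega|_\lambda)$. Elementary maximization gives $|\omega|_\lambda=(k/(\ee\lambda\rho))^k$.

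Finally, $SV^e=0$, so \eqref{e:ss} gives
\[
|\sigma^e(0)|=\ell^{-1}|(S\tilde v^e)(0)|\le10\,\ell^{-1}|\tilde v|_\lambda .
\]
The solution was arbitrary, so this bounds $\sigma^e$ on all of $\cA$. The first inequality in \eqref{e:esig} concludes the proof.
\end{proof}

\emph{Item a.} In \eqref{d:an}, replace the constant term of $\Gamma$ by $\cG(\bar z)$. This changes $A$ into $A+\max_Z|\cG|$ and $\mu$ into $2\mu$, and \eqref{e:hyp} then holds for every $k$. Recall that $\lambda=\theta\ell/(2n)$. If $\lambda<\max\{\lambda_0,1/\rho\}$, then $\ell/n$ is bounded by a constant, and \eqref{e:main} follows from $\bar e\le c_0/\ell$. Otherwise take $k:=\min\{n,\lfloor\lambda\rho\rfloor\}$. Then
\[
\Big(\frac k{\ee\lambda\rho}\Big)^k\le\ee^{-k},\qquad k\ge\min\Big\{n,\frac{\theta\rho\ell}{4n}\Big\},
\]
and Lemma~\ref{l:key} gives \eqref{e:main} with $\kappa:=\min\{1,\theta\rho/4\}$.

\emph{Item b.} Let $\Gamma$ be the Taylor polynomial of $\cG$ of degree $m-1$ at $\bar z$. By compactness, \eqref{e:hyp} holds with $k=m$, $\mu=0$ and some $A,\varrho$ independent of $\bar z$. If $\lambda\ge\max\{\lambda_0,m/\rho\}$, Lemma~\ref{l:key} gives
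\[
\bar e\le\frac c\ell\Big(\frac{2mn}{\ee\theta\rho\ell}\Big)^m .
\]
Otherwise $n/\ell$ is bounded below, and $\bar e\le c_0/\ell$ suffices.

\emph{Item c.} Only the bound by $\hat\delta$ remains. If $\delta[\nu]<\infty$, the vector $\eta^\nu:=\col(\nu,\dots,\nu^{(d-1)})$ satisfies $\dot\eta^\nu=\Psi(\eta^\nu)+G\nu$ up to a term of norm at most $\delta[\nu]$. By \eqref{e:contr}, every solution of $\dot{\hat\eta}=\Psi(\hat\eta)+G\nu+p$ that is bounded on $\R$ satisfies
\begin{equation}\label{e:obs}
|\hat\eta-\eta^\nu|_\infty\le c\,(\delta[\nu]+|p|_\infty).
\end{equation}
Apply this along a solution in $\cA$ with $\nu=U^e$, $\hat\eta=\eta$ and $p=0$. Since $v^e=U^e-\eta_1$, we obtain $|v^e|_\infty\le c\hat\delta$. Now use \eqref{e:esig}.

\emph{Item d.} Assume $\bar\delta<\infty$ and take a solution in $\cA$. The solution $\mathcal M$ of $(D^{e,e})^\top\mathcal M+\mathcal MD^{e,e}=I$ is positive definite and Lipschitz on $\cO$, and $(D^{e,e})^{-1}$ is Lipschitz there too. As $|\dot z|\le c_0$, both have time derivatives bounded almost everywhere, independently of the gains. For large $\ell$, an estimate like \eqref{e:fast} thus holds with $D^{e,e}$ in place of $D$.

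The difference $a^e-q^e$ is a linear function $J\eb$ of $\eb$. With $\tilde\eta:=\eta-\eta^{\nu^\star}$, definition \eqref{d:delta} gives
\begin{equation}\label{e:sd}
\dot\sigma^e=J\eb+D^{e,e}(U^e-\nu^\star),\qquad U^e-\nu^\star=-\ell\sigma_n+\tilde\eta_1 .
\end{equation}
By \eqref{e:ss}, $\dot\sigma_n=-\ell D^{e,e}\sigma_n+D^{e,e}\tilde\eta_1+J\eb+T\sigma_n$. Using \eqref{e:esig} and Lemma~\ref{l:filter}, we find
\begin{equation}\label{e:sn}
\ell|\sigma_n|_\infty\le c\,\big(|\tilde\eta|_\infty+(1+\theta\ell)|\sigma_n|_\infty\big),
\end{equation}
where $c$ is independent of $\theta$ as well as of $\ell$ and $n$.

Set $\hat\eta:=\eta-G(D^{e,e})^{-1}\sigma^e$. The first identity in \eqref{e:sd} gives $\dot{\hat\eta}=\Psi(\hat\eta)+G\nu^\star+p$ almost everywhere, with
\[
p=\Psi(\eta)-\Psi(\hat\eta)-G(D^{e,e})^{-1}J\eb-G\Big(\frac d{dt}(D^{e,e})^{-1}\Big)\sigma^e .
\]
By \eqref{e:esig}, $|p|_\infty\le c|\sigma_n|_\infty$, so \eqref{e:obs} yields $|\tilde\eta|_\infty\le c(\bar\delta+|\sigma_n|_\infty)$. Insert this in \eqref{e:sn}. For $\theta$ small and $\ell$ large we get $\ell|\sigma_n|_\infty\le c\bar\delta$, and \eqref{e:esig} finishes the proof.\done

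\section{On the Optimality of the Gains}
We now show that the rates in items a and b cannot be improved over the class considered. Fix $N\ge1$ and take the systems
\begin{equation}\label{s:test}
\dot w=1-w^2,\quad W=[-1,1],\qquad \dot x_i=x_{i+1}\ \ (i<N),\qquad \dot x_N=q(w)+u,\qquad e=x_1,
\end{equation}
with $q$ Lipschitz on $W$. They satisfy Assumptions \ref{a:mp} and \ref{a:P} with $\cL=\cP=1$, and $\eb=x$. For $N=1$, this is just $e$.

A \emph{regulator of gain $\gamma\ge1$} is a system
\[
\dot\chi=F_c(t,\chi,x),\qquad u=H_c(t,\chi,x),
\]
with a prescribed initial state in a normed space of any finite dimension. The maps $F_c,H_c$ are continuous, and Lipschitz in $(\chi,x)$ with constant $\gamma$ for the norm $|\chi|+|x|$. With $x(0)=0$, the uniform asymptotic error is
\[
\cE(q):=\limsup_{t\to\infty}\ \sup_{w(0)\in W}|x(t)| .
\]
As in \cite[Theorem~2]{BM} and Theorem~\ref{thm:main}, the supremum is taken before the limit. The proof below depends on this. Let $\cQ$ be the set of real polynomials $q$ with $\ps{q}_2\le1$, and write $w_+:=\max\{w,0\}$.

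\begin{theorem}\label{thm:lower}
Every regulator of gain $\gamma$ has the following properties.
\begin{enumerate}
\item[a.] Suppose that, for some $\varepsilon,M\ge0$,
\begin{equation}\label{e:spec}
\cE(q+\Delta)\le\varepsilon+\frac M\gamma\max_W|\Delta|
\end{equation}
for all $q\in\cQ$ and all Lipschitz $\Delta$ with $\max_W|\Delta|\le1$. Then $\varepsilon\ge10^{-k}/\gamma$, where $k=\lceil2\sqrt\gamma\,\log(16M+34)\rceil$.
\item[b.] For each $m\ge1$, $\ \max\{\cE(0),\cE(w_+^m)\}\ge4^{-m-2}\gamma^{-m-1}$.
\item[c.] $\sup_{q\in\cQ}\cE(q)\ge3^{-k}/(8k)$, where $k=\lceil5\gamma\rceil$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $w(t)=\tanh(t-t_0)$ with $t_0>0$. We compare the closed loops with $q=p$ and with $q=0$, for suitable $p$, and denote differences by tildes.

Suppose first that $p$ vanishes on $[-1,0]$ and is nondecreasing. The two solutions then coincide up to time $t_0$. Let $h:=1/\gamma$, and let $x^\ast$ be the maximum of $|\tilde x|$ on $[t_0,t_0+h]$. On this interval, Gronwall's inequality gives $|\tilde\chi|\le(\ee-1)x^\ast$, and hence $|\tilde u|\le3\gamma x^\ast$. Since $\tanh(h/2)\ge h/4$,
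\[
\frac h2\,p(h/4)\le\int_0^hp(\tanh t)\,dt=\tilde x_N(t_0+h)-\int_{t_0}^{t_0+h}\tilde u\,dt\le4x^\ast .
\]
Letting $t_0\to\infty$, we obtain
\begin{equation}\label{e:surprise}
p\big(1/(4\gamma)\big)\le8\gamma\big(\cE(0)+\cE(p)\big).
\end{equation}
The choice $p=w_+^m$, which is $C^{m-1,1}$, proves item b.

For item a, let $C_k$ be the Chebyshev polynomial of degree $k$, and put
\[
q(w):=10^{-k}C_k(1+2w),\qquad p(w):=10^{-k}\big(C_k(1+2w_+)-1\big),\qquad \Delta:=p-q .
\]
The roots of $q$ are negative, so its coefficients are positive and $\ps{q}_2=10^{-k}C_k(5)\le1$. Also $|\Delta|\le10^{-k}$ on $W$, because $|C_k|\le1$ on $[-1,1]$. For $0\le y\le1$,
\[
C_k(1+2y)=\cosh\big(2k\operatorname{arsinh}\sqrt y\big)\ge\cosh(k\sqrt y).
\]
By the choice of $k$, this gives $p(1/(4\gamma))\ge10^{-k}(8M+16)$. By \eqref{e:spec}, the right side of \eqref{e:surprise} is at most $16\gamma\varepsilon+8M\cdot10^{-k}$. Item a follows.

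For item c, take $p(w):=3^{-k}(1+w)^k$, which belongs to $\cQ$, and let $P(t):=p(w(t))$. On $[0,t_0]$ we have $w\le0$, so $kP\le\dot P\le2kP$. The function $\Upsilon:=|\tilde x|+|\tilde\chi|$ starts at zero and satisfies $\dot\Upsilon\le3\gamma\Upsilon+P$ almost everywhere. Hence $\Upsilon\le P/(k-3\gamma)\le P/(2\gamma)$, and $|\tilde u|\le P/2$. It follows that
\[
\tilde x_N(t_0)\ge\frac12\int_0^{t_0}P\,dt\ge\frac{P(t_0)-P(0)}{4k}.
\]
The last expression tends to $3^{-k}/(4k)$ as $t_0\to\infty$, so $\cE(0)+\cE(p)\ge3^{-k}/(4k)$.
\end{proof}

To compare with Theorem~\ref{thm:main}, apply \eqref{s:reg} with $d=0$, $n=\lceil\sqrt\ell\rceil$ and zero initial state to \eqref{s:test}, with $q+\Delta$ in place of $q$. For the pairs $(q,\Delta)$ in \eqref{e:spec} we have $|q+\Delta|\le2$ on $W$. The quantities $\theta^\star,\ell^\star,Z,c_0$ constructed in Proposition~\ref{p:bound} can therefore be taken the same for all pairs. The data are $(A,1,\max_W|\Delta|)$-analytic with a common $A$. The proof of \eqref{e:main} uses no Lipschitz constant of the actual data, so its constants are common as well.

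The gain of this regulator is at most a constant times $\ell$. Thus there are $M,\kappa'>0$ such that, for all large $\gamma$, it meets \eqref{e:spec} with $\varepsilon=\exp(-\kappa'\sqrt\gamma)$. Combining this with item a of Theorem~\ref{thm:lower} gives the following.

\begin{corollary}
For the family \eqref{s:test} and any fixed, sufficiently large $M$, the infimum of the gains at which \eqref{e:spec} can be met has exact order $\log^2(1/\varepsilon)$ as $\varepsilon\to0$.
\end{corollary}

If the sensitivity $M/\gamma$ is only required to be bounded by a power of $\gamma$, item a still gives $\varepsilon\ge\exp(-O(\sqrt\gamma\log\gamma))$. With no requirement on the sensitivity, item c shows that a gain of order $\log(1/\varepsilon)$ is necessary.

\section{Conclusion}
Under the minimum-phase assumption and the first controllability assumption of \cite{BM}, a postprocessing regulator can be stabilized uniformly in the number of its integrators. This gives error bounds that involve no model mismatch and no condition on $D^{e,e}$. They are algebraic in the gain under finite smoothness and root-exponential for analytic data. Their orders are optimal in the sense of Theorem~\ref{thm:lower}.

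Several questions remain. We have not treated measurement noise, or the replacement of $(\xi,\zeta)$ by observer estimates. The input is bounded independently of the gain in steady state, but may be of order $\ell$ during the transient. Finally, for regulators with no robustness requirement, our results place the optimal gain between $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$ without determining it.

\appendix
\subsection{Proof of Lemma \ref{l:filter}}
Since $S_{i-1}-S_i=g_iS_i/\sL$, we have
\begin{equation}\label{e:T}
T_j=\sum_{i\le j}g_iS_i .
\end{equation}
As $\sum_ig_i\le3g$, the bound on $T_j$ follows from the bound on $S_j$. To prove the latter, rescale time so that $g=1$ and $\lambda=1/(2n)\le1/4$. We have $\|S_0\|_\lambda=1$ and $\|S_1\|_\lambda=1+1/(1-\lambda)\le3$.

Let $j\ge2$ and $\sL=-\lambda+\mathrm i\varpi$ with $\varpi\in\R$. Since $g_i\ge2\lambda$, we have $|\sL|\le|\sL+g_i|$ for all $i$. Hence $|S_i|\le1$ for all $i$, and the first two factors give $|S_j|\le|\sL|^2/|\sL+1|^2$. By \eqref{e:T}, $|1-S_j|\le\min\{2,3/|\sL|\}$. Therefore
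\[
|1-S_j|\le\frac5{|\sL+1|},\qquad
\Big|\frac{dS_j}{d\sL}\Big|=|S_j|\,\Big|\sum_{i\le j}\frac{g_i}{\sL(\sL+g_i)}\Big|\le\frac3{|\sL+1|^2}.
\]
Let $k_j$ be the impulse response of $1-S_j$. Its poles lie to the left of the line considered, and $|\sL+1|^2\ge\frac14+\varpi^2$ on that line. Plancherel's theorem gives
\[
\int_0^\infty(1+t^2)\ee^{2\lambda t}k_j(t)^2\,dt\le\frac1{2\pi}\int_\R\bigg(\frac{25}{\frac14+\varpi^2}+\frac9{(\frac14+\varpi^2)^2}\bigg)d\varpi=43 .
\]
By the Cauchy--Schwarz inequality, $\|S_j\|_\lambda\le1+\sqrt{43\pi/2}<10$.

Each factor $\sL/(\sL+g_i)$ annihilates constants and lowers the degree of any other polynomial by one. Thus $SV=0$ if $\deg V<n$, and then $TV=\frac d{dt}(1-S)V=\dot V$.

Finally, let $\epsilon_j(t):=\ee^{-g_jt}$ for $t\ge0$ and $\epsilon_j(t):=0$ for $t<0$. From $\dot\psi_j=g_j(\sigma_j-\psi_j)$ and $\sigma_{j-1}=\sigma_j-\psi_j$ we get
\[
\sigma_{j-1}=\frac{\sL}{\sL+g_j}\sigma_j-\epsilon_j\psi_j(0),\qquad\text{hence}\qquad
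\sigma^e=S\sigma_n-\sum_j(S_{j-1}\epsilon_j)\psi_j(0).
\]
Since $g_j\ge\lambda$, we have $|S_{j-1}\epsilon_j|\le10\,\ee^{-\lambda t}$. This proves the first inequality in \eqref{e:filt}. Differentiating $\sum_j\psi_j=\sigma_n-\sigma^e$ gives
\[
\sum_j\dot\psi_j=T\sigma_n-\sum_j\big(g_j\epsilon_j+T_{j-1}\epsilon_j\big)\psi_j(0),
\]
which proves the second.\done

\subsection{The Comparison Polynomials}
\begin{lemma}\label{l:poly}
Let $\Gamma=(f_0^\circ,f_1^\circ,a^\circ,D^\circ)$ be a real power series with $\ps{\Gamma}_\varrho\le A$, and suppose that $D_0:=D^\circ(0)$ is invertible with $|D_0^{-1}|\le b_0$. Let $\bar V,\varrho_1,\rho$ be as in \eqref{d:const}, and let the integer $k\ge1$ satisfy $k/(\ell\rho)\le1/(4b_0)$. Then there are real polynomials $Y,V$, with $Y(0)=0$, $\deg Y\le k$ and $\deg V<k$, that satisfy \eqref{e:norms} and \eqref{e:res}.
\end{lemma}
\begin{proof}
Consider the pairs $(Y,V)$ with the stated degrees such that $Y(0)=0$, $\ps{Y}_\rho\le\varrho_1$ and $\ps{V}_\rho\le\bar V$. They form a compact convex subset of a finite-dimensional space. The norm $\ps{\cdot}_\rho$ is submultiplicative, so on this set
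\[
\ps{\Gamma(Y)}_\rho\le A,\qquad \ps{\Gamma(Y)-\Gamma(0)}_\rho\le\frac{A\varrho_1}\varrho\le\frac1{4b_0},\qquad \ell^{-1}\ps{\dot V}_\rho\le\frac{k\bar V}{\ell\rho}\le\frac{\bar V}{4b_0}.
\]
Let $J_k$ truncate a series in $t$ to its terms of degree less than $k$. It does not increase the norm. Define
\[
Y^+:=\int_0^tJ_k\big[f_0^\circ(Y)+f_1^\circ(Y)V\big],\qquad
V^+:=-D_0^{-1}J_k\big[a^\circ(Y)+(D^\circ(Y)-D_0)V+\ell^{-1}\Pi\dot V\big].
\]
Because $Y(0)=0$, the coefficients of $(Y^+,V^+)$ are polynomials in those of $(Y,V)$. Moreover,
\[
\ps{Y^+}_\rho\le\rho A(1+\bar V)\le\varrho_1,\qquad \ps{V^+}_\rho\le b_0A+\frac{\bar V}4+\frac{\bar V}4=\bar V .
\]
Brouwer's theorem gives a fixed point $(Y,V)$, and it satisfies \eqref{e:norms}. At this point the two expressions in \eqref{e:res} are equal to
\[
(1-J_k)\big[f_0^\circ(Y)+f_1^\circ(Y)V\big]\qquad\text{and}\qquad(1-J_k)\big[a^\circ(Y)+D^\circ(Y)V\big].
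\]
Each has norm at most $A(1+\bar V)$ and contains no term of degree less than $k$. Each is therefore bounded by $A(1+\bar V)(|t|/\rho)^k$ for $|t|\le\rho$.
\end{proof}

\end{document}
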